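# A Logarithmic Price Law and a Factor-Two Cost Bound for Large At-the-Money Grants of American Calls under Regime Switching

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies a large number $n$ of finite-maturity American calls on a non-traded asset in a regime-switching market. The calls are capped at an arbitrary level and can be exercised separately from the grant date. The holder has exponential utility and hedges with an imperfectly correlated asset. We determine the indifference price up to a bounded error, uniformly in $n$ and in the stock price, at times bounded away from maturity. At the money the price grows like $\log n$, with a coefficient given by a shortest-path problem on the regimes. We then prove that an at-the-money grant asymptotically costs the issuer at least twice its value to the holder, and we characterize the regimes in which the ratio tends to exactly two.

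## I. INTRODUCTION

An employee who cannot trade the company's stock values an option grant below its cost to the firm. The size of this gap is a basic question in the study of employee stock options [2], [3]. It depends on the exercise policy, and a risk-averse holder of many options exercises them gradually. Numerical studies show that gradual exercise affects both value and cost [4]–[7].

Leung [1] formulated the holder's problem in a market modulated by a Markov chain. He characterized the price of $n$ options by a chain of $n$ systems of variational inequalities, and computed the exercise boundaries for five calls and two regimes. Actual grants contain thousands of options and are usually issued at the money. The recursion does not reveal what such a grant is worth or what it costs.

We answer both questions as $n\to\infty$, for capped calls without vesting. Let $\gamma$ be the holder's risk aversion, $\rho_i$ the hedging correlation in regime $i$, and $\delta_i=1/(1-\rho_i^2)$. An at-the-money grant made in regime $i$ is worth $(\kappa_i/\gamma)\log n$ to leading order, where
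$$\kappa_i=\min_j\{\delta_j+2\operatorname{dist}(i,j)\} \tag{1}$$
and $\operatorname{dist}(i,j)$ is the least number of transitions leading from $i$ to $j$. If $\kappa_i=\delta_i$, the ratio of cost to value tends to $2$. If $\kappa_i<\delta_i$, its lower limit is strictly larger than $2$. These conclusions do not depend on the drifts, the volatilities, the maturity, the cap, or the sizes of the positive transition rates. We also show that a rule exercising all options at once delivers the same leading-order value at no more than half the leading-order cost.

The closest earlier results concern perpetual options with a single regime. Grasselli and Henderson [8] found the exercise thresholds for $n$ calls, and Henderson and Hobson [9] solved the infinitely divisible problem. In that setting the constant $2$ can be extracted from their formulas, and our profile (15) is a Brownian version of the solution in [9]. Limits toward the sub-hedging price appear in [1] and [10], and large positions in European claims are studied in [11] and [12]. We know of no earlier logarithmic law or limiting cost ratio at finite maturity, even with one regime. The formula (1), and ratios above two, arise from regime switching.

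Section II gives the model and the main results, and Section III proves the price estimate. Section IV identifies the scaling limit near the strike. Section V derives the exercise prices and the cost.

## II. LARGE GRANTS IN A REGIME-SWITCHING MARKET

### A. The Indifference Price

We use the model of [1]. Let $\xi$ be an irreducible Markov chain on a finite set $E$ with generator $(a_{ij})$. Let $B,\tilde B$ be independent Brownian motions, independent of $\xi$. The discounted traded and non-traded prices satisfy
$$\frac{dS}{S}=\sigma(\xi)\big(\lambda(\xi)dt+dB\big),\qquad \frac{dY}{Y}=\nu(\xi)dt+\eta(\xi)\Big(\rho(\xi)dB+\sqrt{1-\rho^2(\xi)}\,d\tilde B\Big),$$
with $\sigma_i,\eta_i>0$ and $|\rho_i|<1$. The interest rate is $r\ge0$, the strike is $K$, and the maturity is $T$. In terms of the log-moneyness $X_t=\log(e^{rt}Y_t/K)$, the discounted payoff is
$$g(t,x)=Ke^{-rt}(e^{x\wedge\bar x}-1)^+ .$$
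The cap $\bar x>0$ is arbitrary. It keeps the payoff bounded, as required in [1].

The holder has utility $-e^{-\gamma w}$ of terminal wealth $w$ and trades $S$. Denote by $p^{(n)}(t,x,i)$ the indifference price of $n$ separately exercisable options, with $p^{(0)}=0$, and put $\Delta_n=p^{(n)}-p^{(n-1)}$. Define
$$b_i=r+\nu_i-\rho_i\eta_i\lambda_i-\tfrac12\eta_i^2,\qquad \hat a_{ij}(t)=a_{ij}F_j(t)/F_i(t),$$
where $F_i(t)=\mathbb E[\exp(-\frac12\int_t^T\lambda^2(\xi_u)du)\mid\xi_t=i]$. Writing $p_j=p(t,x,j)$, set
$$\mathcal Ap=p_t+b_ip_x+\frac{\eta_i^2}{2}\Big(p_{xx}-\frac{\gamma}{\delta_i}p_x^2\Big)+\frac1\gamma\sum_{j\ne i}\hat a_{ij}\big(1-e^{\gamma(p_i-p_j)}\big).$$

Our starting point is the dynamic programming characterization in [1, Theorem 3 and Proposition 5]. The prices are continuous and satisfy
$$\max\{\mathcal Ap^{(n)},\,g-\Delta_n\}=0,\qquad p^{(n)}(T,\cdot)=ng(T,\cdot). \tag{2}$$
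We read (2) in the viscosity sense, as in [14]. It passes from smooth bounded payoffs to $g$ by uniform approximation. With $n$ options left, the holder exercises one as soon as $\Delta_n=g$; see [1] and [10].

### B. Main Results

*Definition 1:* Let $\kappa_i$ be given by (1), where $\operatorname{dist}(i,i)=0$ and only transitions of positive rate are counted. Let
$$J_i=\{j\ne i: a_{ij}>0,\ \kappa_j=\kappa_i-2\}.$$
Set $\ell_i=0$ if $J_i=\emptyset$. Otherwise set $\ell_i=\max_{j\in J_i}\ell_j+\mathbf 1_{\{\kappa_i=\delta_i\}}$, recursively in increasing order of $\kappa_i$. Finally, let
$$\omega_i(d)=\kappa_i\log\frac1d-\ell_i\log\log\frac ed\quad(0<d\le1),\qquad \omega_i(d)=0\quad(d>1).$$

Note that $\kappa_j\ge\kappa_i-2$ whenever $a_{ij}>0$, and that $J_i=\emptyset$ forces $\kappa_i=\delta_i$.

**Theorem 2:** For each $T_1<T$ there is a constant $C$ such that
$$\Big|\gamma\big(p^{(n)}(t,x,i)-ng(t,x)\big)-\omega_i\big(|x|+\tfrac1n\big)\Big|\le C$$
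for all $n\ge1$, $t\le T_1$, $x\in\mathbb R$ and $i\in E$.

Thus the time value of the entire grant stays bounded away from the strike, and grows logarithmically at the strike.

Formula (1) has a simple interpretation. The holder fears that the stock will never rise more than about $1/n$ above the strike. This has probability of order $1/n$, which hedging in regime $j$ turns into a weight $n^{-\delta_j}$. The stock covers that distance in a time of order $n^{-2}$, and each regime switch within this time costs a further factor $n^{-2}$. The heaviest scenario sets the price.

Now let $X_0=0$ and $\xi_0=i$, and write $p_n=p^{(n)}(0,0,i)$. Let $\tau_m$ be the first time that $\Delta_m=g$. We show below that $\Delta_{m+1}\le\Delta_m$, so the optimal exercise times are $\tau_n\le\dots\le\tau_1$.

The issuer values cash flows under a measure $Q$, equivalent to the historical measure, under which $X$ has bounded drift and $\xi$ has bounded jump intensities. The historical measure and the minimal entropy martingale measure are examples. The cost of the grant and the scaled payoff of its first exercise are
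$$\mathcal C_n=\sum_{m=1}^n\mathbb E^Qg(\tau_m,X_{\tau_m}),\qquad \Pi_n=\gamma n\,g(\tau_n,X_{\tau_n}).$$

**Theorem 3:**

1. If $\kappa_i=\delta_i$, then $\Pi_n\to2\delta_i$ in $L^1(Q)$ and $\mathcal C_n/p_n\to2$.
2. If $\kappa_i<\delta_i$, then
$$2<\liminf_n\frac{\mathcal C_n}{p_n}\le\limsup_n\frac{\mathcal C_n}{p_n}\le1+\sqrt{\delta_i/\kappa_i}.$$
3. If $\kappa_i<\delta_i$ and $\kappa_j=\delta_j$ for all $j\in J_i$, then $\Pi_n\to k$ in $L^1(Q)$ and $\mathcal C_n/p_n\to k/\kappa_i$. The constant $k$ depends only on $(\kappa_i,\delta_i)$.

Part 1 applies in every regime if $\max_j\delta_j-\min_j\delta_j\le2$, and in particular if the correlation is constant. It says that the holder exercises when the intrinsic value of the options still held reaches about $2\delta_i/\gamma$. Parts 1 and 3 together cover every chain with positive off-diagonal rates, including all two-regime models. In the remaining cases we prove the bounds in part 2, but not convergence of the ratio.

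**Proposition 4:** In the same setting, exercise all $n$ options at the first time that $\gamma ng(t,X_t)\ge\kappa_{\xi_t}\log n$, or else at $T$. The indifference price of this payoff is $p_n-O(\log\log n)$, and its cost is $(1+o(1))p_n$.

Compared with this rule, optimal gradual exercise asymptotically at least doubles the cost, while adding only $O(\log\log n)$ to the value.

### C. Basic Properties

Multiplying $p^{(n)}$ and $g$ by $\gamma$, we assume from now on that $\gamma=1$. The letters $c,C$ denote positive constants, and $\asymp$ means equality up to such factors.

The indifference price of a bounded claim is monotone, concave, cash additive and time consistent [15]. It is also at most the expectation under the minimal entropy martingale measure. Hence $p^{(n)}$ is nondecreasing and $Cn$-Lipschitz in $x$, tends to $0$ uniformly as $x\to-\infty$, and equals $ng$ for $x\ge\bar x$.

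The price is also concave in $n$. With finitely many exercise dates it equals $\max_{m\le n}\{(n-m)g+c_m\}$, where $c_m$ is the conditional price of the next date's value of $m$ options. Backward induction shows that $c_m$ is concave in $m$ and that the maximum is concave in $n$. Refining the dates and using dominated convergence gives the claim.

The operator $\mathcal A$ is concave, is unchanged by adding constants, and increases with $p_j$ for $j\neq i$. The usual touching argument therefore compares $p^{(n)}$ with classical barriers, and with maxima of classical subsolutions ($\mathcal Aq\ge0$). We refer to this as *comparison*.

Next, fix $i$ and use the distortion transformation of [13] and [1], $w^{(m)}=\exp(-p^{(m)}(\cdot,\cdot,i)/\delta_i)$. Then (2) becomes a linear obstacle problem, with upper obstacle $e^{-g/\delta_i}w^{(m-1)}$, for the operator
$$\partial_t+b_i\partial_x+\tfrac12\eta_i^2\partial_{xx}+V^{(m)},\qquad V^{(m)}=\frac1{\delta_i}\sum_{j\ne i}\hat a_{ij}\big(e^{p_i^{(m)}-p_j^{(m)}}-1\big)\ge-C .$$
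Its optimal stopping representation has the following consequence. Let $X$ evolve with drift $b_i$ and volatility $\eta_i$, without switching. For an exercise policy with remaining holding $N_t$ and cumulative income $I_t$, the process
$$\exp\Big(-\frac{I_t}{\delta_i}+\int^tV^{(N_u)}(u,X_u)\,du\Big)\,w^{(N_t)}(t,X_t) \tag{3}$$
is a submartingale. It is a martingale under the policy that exercises when $\Delta_{N_t}=g$.

Finally, an exercise at $x<0$ pays nothing and can be postponed. So $\mathcal Ap^{(m)}=0$ on $\{x<0\}$. By interior regularity for the linear equation [16], the solution is classical there.

## III. THE LOGARITHMIC PRICE LAW

### A. Barrier Functions

Put
$$D_i\psi=\psi''-(1-1/\delta_i)\frac{\psi'^2}{\psi}=\delta_i\psi\,\frac{(\psi^{1/\delta_i})''}{\psi^{1/\delta_i}}.$$

**Lemma 5:** For each $\Lambda\ge1$ there are $u_0\in(0,1)$ and smooth functions $\psi_i^\pm\asymp e^{-\omega_i}$ on $(0,u_0]$ such that $\frac34\kappa_i\le u(\psi_i^\pm)'/\psi_i^\pm\le2\kappa_i$ and
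$$\frac{\eta_i^2}2D_i\psi_i^++\Lambda\sum_{j\ne i}a_{ij}\psi_j^++\Lambda\frac{\psi_i^+}u\le0, \tag{4}$$
$$\frac{\eta_i^2}2D_i\psi_i^-+\frac1\Lambda\sum_{j\ne i}a_{ij}\psi_j^--\Lambda\frac{\psi_i^-}u\ge\Lambda\mathbf 1_{\{\kappa_i<\delta_i\}}\frac{\psi_i^-}{u^2}. \tag{5}$$

*Proof:* Suppose first that $J_i=\emptyset$. Choose $\varepsilon\in(0,1)$ with $\kappa_j>\delta_i-2+\varepsilon$ whenever $a_{ij}>0$, and let $\psi_i^\pm=(u\mp u^{1+\varepsilon})^{\delta_i}$. As $u\downarrow0$,
$$D_i\psi_i^\pm/\psi_i^\pm\sim\mp\delta_i\varepsilon(1+\varepsilon)u^{\varepsilon-2},$$
and this term dominates all others in (4) and (5).

If $J_i\ne\emptyset$, let $\psi_i^\pm=c_i^\pm e^{-\omega_i}$. Differentiation gives
$$-\frac{D_i\psi_i^\pm}{\psi_i^\pm}\sim\begin{cases}\kappa_i(1-\kappa_i/\delta_i)\,u^{-2},&\kappa_i<\delta_i,\\ \ell_i\,u^{-2}/\log(e/u),&\kappa_i=\delta_i.\end{cases}$$
By the definition of $\ell_i$, the sum $\sum_{j\in J_i}a_{ij}e^{\omega_i-\omega_j}$ has the same order in both cases. The other regimes and the term $1/u$ are of smaller order. Proceeding in increasing order of $\kappa_i$, choose $c_i^+$ large and $c_i^-$ small. Then take $u_0$ small. ∎

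Fix $T'\le T$. Multiply all the $\psi_i^+$ by one constant so that $\psi_i^+(u_0)\ge1$. For $d>0$ and $u=d/\sqrt{T'-t}\le u_0$, define
$$\tilde q_i(t,d)=-\log\psi_i^+(u),\qquad q_i=\max(\tilde q_i,0).$$
Set $q_i=0$ when $u>u_0$ or $t=T'$. For any $a$, the function $\tilde q(t,a-x)$ satisfies
$$-(T'-t)\psi_i^+\mathcal A\tilde q=\frac{\eta_i^2}2D_i\psi_i^++\Big(\frac u2-b_i\sqrt{T'-t}\Big)(\psi_i^+)'+(T'-t)\sum_{j\ne i}\hat a_{ij}(\psi_j^+-\psi_i^+).$$
By (4) this is nonpositive once $\Lambda$ is large. Hence $q(t,a-x)$ is a subsolution on $\{x<a\}$. Moreover, $q$ is nonincreasing in $d$, and
$$q_i(t,d)\le q_i(t,3d)+C_0,\qquad q_i(t,d)\le\omega_i(d)+C,\qquad q_i(t,d)\ge\omega_i(d)-C. \tag{6}$$
The last inequality requires $T'-t$ to be bounded away from zero.

### B. Proof of Theorem 2

*Lower bound.* Take $T'=T$. We claim that, for a large constant $A$ and every power of two $n$,
$$p^{(n)}(t,x,i)\ge q_i(t,2A/n-x)\qquad\text{for }x\le A/n. \tag{7}$$
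There are $n_1$ and $A_1$ such that $\frac n2g(t,A/n)\ge C_0$ whenever $n>n_1$ and $A\ge A_1$. Take $A\ge\max(A_1,n_1u_0\sqrt T)$. For $n\le n_1$ the right side of (7) vanishes. For $n>n_1$, exercise half of the options at $x=A/n$. By induction and (6),
$$p^{(n)}(t,A/n,i)\ge C_0+q_i(t,3A/n)\ge q_i(t,A/n).$$
Comparison on $\{x\le A/n\}$ proves (7).

Together with (6) and monotonicity in $n$, this gives the lower bound for $x\le0$. For $x>0$, put $m=\min(n,\lceil1/x\rceil)$. Then $mg\le C$, and
$$p^{(n)}(t,x,i)\ge(n-m)g+p^{(m)}(t,0,i)\ge ng+\omega_i(x+1/n)-C.$$

*Upper bound.* Extend $\psi_i^-$ to a positive nondecreasing $C^2$ function that is constant on $[1,\infty)$. Rescale these functions by one constant so that $\Psi_i=-\log\psi_i^-\ge0$. Given $x_0>0$, define
$$d_0=\tfrac12(1-e^{-x_0}),\qquad d=x_0+d_0-x,\qquad h(t,x)=Ke^{-rt}(e^{x_0}-1)\sqrt{d_0/d}.$$
In the variable $x$, $\log h$ is convex and is tangent at $x_0$ to the concave function $\log(Ke^{-rt}(e^x-1))$. Thus $h\ge g$ on $\{d>0\}$.

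Let $\Phi^{(m)}=mh+\Psi_i(d)+\Lambda'(T-t)$ and $y=mh_x\ge0$. Since $h_{xx}=3h_x/(2d)$ and $h_t\le0$,
$$\mathcal A\Phi^{(m)}\le\mathcal A\Psi-\Lambda'+\Big[b_iy+\frac{\eta_i^2}2\Big(\frac{3y}{2d}-\frac{2y}{\delta_i}\frac{(\psi_i^-)'}{\psi_i^-}-\frac{y^2}{\delta_i}\Big)\Big].$$
For $d\le u_0$ and large $\Lambda$, (5) gives $\mathcal A\Psi\le-\Lambda\mathbf 1_{\{\kappa_i<\delta_i\}}d^{-2}$. There are three cases.

- If $d\le u_0$ and $\kappa_i=\delta_i$, the first two terms in parentheses have a nonpositive sum. So the bracket is at most $C$.
- If $d\le u_0$ and $\kappa_i<\delta_i$, maximizing over $y$ bounds the bracket by $Cd^{-2}$, with $C$ independent of $\Lambda$.
- If $d\ge u_0$, both $\mathcal A\Psi$ and the bracket are bounded above.

We may therefore choose $\Lambda$, and then $\Lambda'$, so that $\mathcal A\Phi^{(m)}<0$ for all $m$ and $x_0$.

We show by induction that $p^{(m)}\le\Phi^{(m)}$ on $\{d>0\}$. This holds for $m=0$. It also holds at $t=T$, as $d\downarrow0$, and in the limit $x\to-\infty$. At a positive maximum of $p^{(m)}-\Phi^{(m)}$ we would have
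$$p^{(m)}>\Phi^{(m-1)}+g\ge p^{(m-1)}+g.$$
Then (2) would give $\mathcal A\Phi^{(m)}\ge0$, a contradiction.

For $x<\bar x$, take $x_0=\max(x,1/n)$. Then $nh\le ng+C$ and $d\wedge1\asymp(|x|+1/n)\wedge1$, which proves the upper bound. For $x\ge\bar x$ we have $p^{(n)}=ng$. ∎

### C. Marginal Prices near the Strike

**Lemma 6:**

(a) We have $\Delta_m>0$ on $\{x\le0,\ t<T\}$. There is $c>0$ such that $\Delta_m>g$ on $\{x\le c/m,\ t\le T/2\}$ for all large $m$.

(b) For $0<\theta_1<\theta_2$ and $i\in E$,
$$\lim_{L\to\infty}\limsup_{n\to\infty}\big(p^{(\lfloor n\theta_2\rfloor)}-p^{(\lfloor n\theta_1\rfloor)}\big)(0,-L/n,i)=0.$$

*Proof:* (a) At $x=0$ the price is concave and unbounded in $m$, so $\Delta_m>0$. On $\{x<0\}$, $\Delta_m$ solves a linear system with nonnegative coupling, and the strong maximum principle gives positivity.

Now let $0\le x\le1/m$ and $t\le T/2$. By Theorem 2, there is an integer $R$ such that $p^{(Rm)}-p^{(m)}\ge1$ for large $m$. Concavity gives $\Delta_m\ge1/(Rm)$, whereas $g\le Cx$.

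(b) Denote the two prices by $\underline p\le\overline p$. Take $T'=T/2$ and $q=q(t,L/n-x)$ with $L\ge1$, and work on $[0,T']\times[-1,0]$. By Theorem 2 and (6), there is $C_1$, independent of $L$ and of large $n$, such that
$$\overline p-\underline p\le C_1,\qquad q-\overline p\le C_1,\qquad(\overline p-q)(0,-L/n,i)\le C_1 .$$

Fix $R,\varepsilon>0$. If $L$ is large and $d_1$ is small, then for large $n$ we have $\overline p-q\ge R$ on $\{x=0\}$ and on $\{T'\}\times[-d_1,0]$. The rest of the parabolic boundary lies in a compact subset of $\{x<0,\ t<T\}$. In that region the prices increase in $n$ and are locally bounded. They are also equicontinuous, by interior estimates [16]. Hence they converge locally uniformly, and $\overline p-\underline p\le\varepsilon$ on this part of the boundary for large $n$.

With $\mu=C_1/(R+C_1)$, it follows that
$$\underline p\ge(1-\mu)\overline p+\mu q-\mu C_1-\varepsilon$$
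on the whole parabolic boundary. The right side is a subsolution because $\mathcal A$ is concave, so the inequality holds inside. At $(0,-L/n)$ it gives $\overline p-\underline p\le2\mu C_1+\varepsilon$. Let $R\to\infty$ and $\varepsilon\to0$. ∎

## IV. THE SCALING LIMIT AT THE STRIKE

### A. Compactness

For $\theta>0$, $s\ge0$ and $z\in\mathbb R$, define
$$P_i^n(\theta,s,z)=p^{(\lfloor n\theta\rfloor)}\Big(\frac s{(nK)^2},\frac z{nK},i\Big)-\omega_i(1/n).$$
In these variables $ng\to z^+$ locally uniformly.

Let $Z$ be a driftless Brownian motion with volatility $\eta_i$. A *policy* starting from $\theta$ is an adapted, nonincreasing, right-continuous process $\theta_s\le\theta$. Its income is $I_s=\int Z^+d(-\theta)$, including any initial sale. Unless stated otherwise, we stop at bounded stopping times $\tau$ up to which $Z$ is bounded, and we use policies bounded away from zero.

**Lemma 7:** Every subsequence has a further subsequence along which each $P_i^n$ converges locally uniformly to a continuous function $P_i$. The limit is nondecreasing in $z$. The function $P_i-\theta z^+$ is concave and nondecreasing in $\theta$, and
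$$\big|P_i-\theta z^++\kappa_i\log(1/\theta+|z|)\big|\le C. \tag{8}$$
Put $W=e^{-P_i/\delta_i}$, $J_i^*=\{j\in J_i:\ell_j=\ell_i\}$, and
$$v=\frac1{\delta_iK^2}\sum_{j\in J_i^*}\hat a_{ij}(0)e^{P_i-P_j},\qquad M_s=e^{-I_s/\delta_i+\int^sv}\,W(\theta_s,s,Z_s). \tag{9}$$
From any starting point, $M$ is a submartingale for every policy, and
$$\mathbb EM_\tau\ge W. \tag{10}$$
Here $W$ is evaluated at the starting point. Moreover, given $\tau$ and $\varepsilon>0$, some policy satisfies
$$\mathbb EM_\tau\le W+\varepsilon,\qquad \theta_s\ge\min\Big(\frac\theta2,\ \frac c{\max_{u\le s}Z_u^+}\Big). \tag{11}$$

*Proof:* Theorem 2 gives local boundedness, and gives (8) for any limit. Concavity controls oscillations in $\theta$, and the $Cn$-Lipschitz bound controls those in $z$. If $a_{ij}>0$, then
$$n^{-2}e^{\omega_i(1/n)-\omega_j(1/n)}\to\mathbf 1_{\{j\in J_i^*\}}. \tag{12}$$
So the rescaled potential $V/(nK)^2$ is locally bounded.

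To control oscillations in time, apply (3) over a rescaled period $\varepsilon$, stopping earlier if $Z$ moves by $1$. Write $W^n=e^{-P_i^n/\delta_i}$. The policy that does not exercise gives
$$W^n(\theta,s,z)\le W^n(\theta,s+\varepsilon,z)+C\sqrt\varepsilon.$$
The optimal policy gives the reverse inequality up to $C\sqrt\varepsilon+o(1)$, because $p^{(m)}\ge p^{(m')}+(m-m')g$ for $m'\le m$. The Arzelà–Ascoli argument now yields the limits. By (12), the rescaled potentials converge to $v$.

The rescaled drift $b_i/(nK)$ can be removed by a change of measure whose density tends to $1$ in $L^1$. Given a policy, use the holding $\lfloor n\theta_s\rfloor$ in (3). The incomes converge pathwise since $Z$ is continuous, and bounded convergence gives the submartingale property and (10). For (11), take the optimal integer policy for a large $n$ and divide it by $n$. Its lower bound follows from Lemma 6(a). ∎

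Observe that $J_i^*$ is empty exactly when $\kappa_i=\delta_i$.

**Proposition 8:** Every limit in Lemma 7 has the form
$$P_i(\theta,s,z)=\kappa_i\log\theta+f_i(\theta z), \tag{13}$$
where $U_i=e^{-f_i/\kappa_i}$ is convex and $C^1$. There is $k\in(0,\infty)$ such that
$$\Gamma_i(z)=\kappa_i\log z+f_i(z)-z$$
is strictly increasing on $(0,k]$ and constant on $[k,\infty)$. If $\kappa_i=\delta_i$, then $k=2\delta_i$. Otherwise
$$2\kappa_i<k<\kappa_i+\sqrt{\kappa_i\delta_i}.$$

We prove this in the next two subsections, by induction in increasing order of $\kappa_i$. We drop the index $i$ where possible.

### B. Regimes with $\kappa=\delta$

Here $v=0$, and by Lemma 6(a), $W(\theta,\cdot,\cdot)$ solves the backward heat equation on $\{z<0\}$. Subtract the expectation of $W$ at the time when $Z$ first hits $0$. By (8) this expectation lies in $[0,C/\theta]$. The remainder vanishes at $z=0$ and grows at most linearly, uniformly in $s$. By odd reflection and Liouville's theorem for the heat equation, it equals $c(\theta)|z|$. Lemma 6(b) and (8) show that $c(\theta)$ is a positive constant $c_0$. Therefore
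$$c_0|z|\le W\le c_0|z|+C/\theta\qquad(z\le0). \tag{14}$$

We show that $W=c_0W_0$, where
$$W_0(\theta,z)=\begin{cases}4\delta/\theta-z,&\theta z\le2\delta,\\ z\,e^{2-\theta z/\delta},&\theta z\ge2\delta.\end{cases} \tag{15}$$
This function is $C^1$, and it is convex and decreasing in $z$. Also $-\partial_\theta W_0\ge z^+W_0/\delta$. Indeed, the difference is $(2\delta/\theta-z)^2/\delta$ for $0\le\theta z\le2\delta$, and is zero beyond. Thus $e^{-I/\delta}W_0(\theta_s,Z_s)$ is a submartingale for every policy. It is a martingale for
$$\theta_s^*=\min\big(\theta,\ 2\delta/\max_{u\le s}Z^+_u\big).$$

Use $\theta^*$ until the time $\tau_L$ at which $Z$ hits $-L$. After any initial sale, $e^{-I_s/\delta}$ is a fixed multiple of $(\theta_s^*)^2$. Hence the martingale is bounded up to $\tau_L$. So is $M$, since $W\le CW_0$ by (8). We may therefore apply (10) at $\tau_L$, and (14) gives
$$W\le c_0W_0+C'\,\mathbb E\theta^*_{\tau_L},$$
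with $C'$ independent of $L$. Letting $L\to\infty$ yields $W\le c_0W_0$.

Conversely, take $\tau\le\tau_L$, a policy satisfying (11), and $\alpha>0$. By (14),
$$W+\varepsilon\ge c_0L\,\mathbb E[e^{-I_\tau/\delta};Z_\tau=-L].$$
The submartingale $e^{-I/\delta}W_0(\theta_s+\alpha,Z_s)$ gives
$$W_0(\theta+\alpha,z)\le(L+4\delta/\alpha)\big(\mathbb E[e^{-I_\tau/\delta};Z_\tau=-L]+\mathbb P(Z_\tau\ne-L)\big).$$
We can make $\varepsilon$ and the last probability arbitrarily small. Letting $L\to\infty$ and then $\alpha\to0$ yields $W\ge c_0W_0$.

All assertions of Proposition 8 now follow from (15) in this case.

### C. Regimes with $\kappa<\delta$

By the induction hypothesis, $v=HW^{-\delta}$, where $H$ is independent of $s$ and $H(\mu\theta,z/\mu)=\mu^{2-\kappa}H(\theta,z)$ for $\mu>0$. By (8),
$$v\asymp(1/\theta+|z|)^{-2}. \tag{16}$$

*Step 1: uniqueness and self-similarity.* Let $W$ and $\tilde W$ both have the properties in Lemma 7, with the same $H$. The ratio $\chi=W/\tilde W$ is bounded by (8). Suppose that $R=\sup\chi>1$.

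Start from any point and put $d=1/\theta+|z|$. Let $\tau$ be the time at which either $d^2$ has elapsed or $|Z-z|=d/4$. The event $A$ that the full period $d^2$ elapses has a probability $\pi>0$ independent of the starting point. Choose a policy for $\tilde W$ as in (11), with $\mathbb E\tilde M_\tau\le(1+\varepsilon)\tilde W$ and $\varepsilon\le1$. Along it,
$$\tfrac34d\le1/\theta_s+|Z_s|\le Cd. \tag{17}$$
Let $\tau'$ be the earlier of $\tau$ and the first time that $\chi\le(1+R)/2$. Put $D=\tilde M_{\tau'}/\tilde W$, so that $\mathbb ED\le1+\varepsilon$.

Integration by parts gives
$$\mathbb E\big[I_{\tau'}+\theta_{\tau'}Z_{\tau'}^+-\theta z^+\big]=\mathbb E\int^{\tau'}\theta_u\,dZ_u^+\le\theta\big(\mathbb EZ_{\tau'}^+-z^+\big).$$
The right side vanishes if $|z|\ge d/4$, and otherwise it is at most $\theta d/4\le1/3$. With (8) and (17), this gives $\mathbb E\log D\ge-C$. Jensen's inequality on $A$, and the bound $\log D\le D$ on its complement, yield
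$$-C\le\pi\log\big(\mathbb E[D;A]/\pi\big)+2.$$
Hence $\mathbb E[D;A]\ge c$, uniformly in the starting point and in $\varepsilon$.

Along the chosen policy,
$$M_{\tau'}/\tilde M_{\tau'}=\chi_{\tau'}\exp\int^{\tau'}\tilde v\,(\chi^{-\delta}-1)\le R.$$
On $A$ this ratio is at most a constant $R'<R$. If $\tau'<\tau$, this follows from the definition of $\tau'$. If $\tau'=\tau$, it follows from (16) and (17). Thus (10) gives
$$\chi\le R(1+\varepsilon)-c(R-R')$$
at every starting point, which is impossible for small $\varepsilon$. So $R\le1$, and by symmetry $W=\tilde W$.

Apply this to $\tilde W=\mu^{\kappa/\delta}W(\mu\theta,s_0+s/\mu^2,z/\mu)$ with $\mu>0$ and $s_0\ge0$. We obtain (13). From now on write $W(z)=e^{-f(z)/\delta}$.

*Step 2: the free boundary.* By Lemma 7, $\Gamma$ is concave and nondecreasing, and $\Gamma(0+)=-\infty$. So it increases strictly up to some $k\in(0,\infty]$ and is constant afterwards.

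For $0\le z<k$ we have $P(2,s,z)-P(1,s,z)>z$. Concavity in $n$ gives $\Delta_n\ge(p^{(2n)}-p^{(n)})/n$. Together with Lemma 6(a), this shows that, for large $n$ in the subsequence,
$$\Delta_n>g\quad\text{on any given compact subset of }\{s\ge0,\ z<k\}. \tag{18}$$
The same argument proves (18) when $\kappa=\delta$.

Passing to the limit in (3), we get
$$\tfrac12\eta^2W''+vW=0\ \ (z<k),\qquad \tfrac12\eta^2W''+vW\ge0\ \ (z>k). \tag{19}$$
A positive function on $\mathbb R$ cannot be strictly concave, so $k<\infty$.

*Step 3: smooth fit.* Concavity of $\Gamma$ gives $W'(k-)\le W'(k+)$. Start from $(\theta,z)=(1,k)$, and let $\tau$ be the earlier of $\varepsilon$ and the exit time from $(k/2,2k)$. If the inequality were strict, then $\mathbb EW(Z_\tau)\ge W(k)+c\sqrt\varepsilon$ for small $\varepsilon$.

Take a policy satisfying (11), and set
$$\Xi=\frac{(1-\theta_\tau)Z_\tau-I_\tau}{\delta}=\frac1\delta\int_0^\tau(1-\theta_u)\,dZ_u .$$
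Then $\mathbb E\Xi=0$, $\mathbb E\Xi^2=O(\varepsilon)$, and $|\Xi|$ is at most the oscillation of $Z$. Since $P-\theta z^+$ increases in $\theta$ and $v\ge0$, we have $M_\tau\ge e^\Xi W(Z_\tau)$.

It follows that the negative part of $M_\tau-W(k)$ has mean $O(\sqrt\varepsilon)$. By (11), so does its absolute value. As $M_\tau$ is uniformly bounded, $\|M_\tau-W(k)\|_2=O(\varepsilon^{1/4})$. The Cauchy–Schwarz inequality now gives
$$\mathbb EW(Z_\tau)\le\mathbb E[M_\tau e^{-\Xi}]=\mathbb EM_\tau+\mathbb E\big[(M_\tau-W(k))(e^{-\Xi}-1)\big]+O(\varepsilon)\le W(k)+O(\varepsilon^{3/4}).$$
Therefore $W$ is $C^1$, and $f'(k)=1-\kappa/k$.

*Step 4: the upper bound on $k$.* By (19) and $\Gamma''(k-)\le0$,
$$0<f''(k-)-\frac{f'(k)^2}\delta\le\frac\kappa{k^2}-\frac{(1-\kappa/k)^2}\delta .$$
Hence $k<\kappa+\sqrt{\kappa\delta}$.

*Step 5: convexity and the lower bound on $k$.* Define $G>0$ by
$$G^{\kappa-2}=\frac2{\eta^2K^2}\sum_{j\in J_i^*}\hat a_{ij}(0)\,U_j^{\kappa-2}.$$
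Since $\kappa-2=\kappa_j\ge1$, the function $G$ is a weighted norm of positive convex $C^1$ functions. It is therefore convex and $C^1$. Put
$$y=G/U,\qquad\beta=\kappa(1-\kappa/\delta)>0,\qquad\Theta=\beta U'^2-y^{\kappa-2}.$$
Then (19) becomes
$$\kappa UU''=\Theta\ \ (z<k),\qquad\kappa UU''\ge\Theta\ \ (z>k). \tag{20}$$
Each $\Gamma_j$ is nondecreasing, so at $z=k$,
$$-\frac{G'}G\ge\frac1{\kappa-2}-\frac1k>\frac1\kappa-\frac1k=-\frac{U'}U .$$
Thus $y'(k)<0$. Also, by (20), $\Theta'=-(y^{\kappa-2})'$ at every zero of $\Theta$ in $(-\infty,k]$, with a left derivative at $k$.

We claim that $\Theta\ge0$ on $(-\infty,k]$ and that $\Theta(k)>0$. If not, the set $\{z<k:\Theta<0\}$ has a component $(z_1,z_2)$ with $y'(z_2)\le0$. Indeed, if $\Theta(k)\le0$, then $\Theta<0$ just to the left of $k$, and we take $z_2=k$. If $\Theta(k)>0$, any component has $\Theta(z_2)=0$ and $\Theta'(z_2)\ge0$.

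On this component $U$ is concave and $G$ is convex. So $G'U-GU'$ is nondecreasing, and hence nonpositive. It follows that $y$ is nonincreasing. Since $U'\le0$, the function $U'^2$ is nondecreasing. Hence $\Theta$ is nondecreasing on $(z_1,z_2)$.

This forces $z_1=-\infty$ and $\Theta\le-c$ near $-\infty$. By (8), $U\le C(1+|z|)$, so $U''\le-c/(1+|z|)$ there. Integration gives $U'(z)\to+\infty$ as $z\to-\infty$, which contradicts $U'\le0$. The claim follows.

On $(k,\infty)$, $U$ is a multiple of $ze^{-z/\kappa}$, whose second derivative has the sign of $z-2\kappa$. By (20) and the claim, $U''(k+)>0$. Therefore $k>2\kappa$, and $U$ is convex on $\mathbb R$. This completes the proof of Proposition 8. ∎

## V. EXERCISE PRICES AND THE COST OF THE GRANT

On a time interval whose length tends to zero, the conditional law of $(X,\xi)$ under $Q$ approaches, in total variation, the law with the regime frozen. The drift in the frozen model may be taken to be $b_i$ or $0$. This convergence is uniform over starting times and states, because the drift and intensities are bounded. We use it to transfer estimates from (3) to $Q$.

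### A. Uniform Integrability

**Lemma 9:** The sequence $(\Pi_n)$ is uniformly integrable under $Q$.

*Proof:* Fix $T_1\in[T/2,T)$ and a large $L$. Start in any regime at $t\le T_1$ and $2L/n\le x<\bar x$. In the frozen model, stop at the earliest of $\tau_n$, the time $t+1/n$, and the exit time from $(x-L/n,x+L/n)$.

Let $A$ be the event that we stop at the lower endpoint. On $A$, Theorem 2 shows that $p^{(n)}$ has fallen by at least $Ke^{-rT}L-C$, with $C$ independent of $L$. Since (3) is a martingale and $V\ge-C$, we get $\mathbb P(A)\le Ce^{-cL}$. Fix $L$ so that this is at most $1/8$.

The probability that $X$ leaves the interval through the lower endpoint before $t+1/n$ tends to $1/2$. Hence, for large $n$, exercise occurs before $X$ reaches $x+L/n$ with conditional $Q$-probability at least $1/4$. This also holds for $x\ge\bar x$, where exercise is immediate. If $\vartheta_j$ is the hitting time of $(j+2)L/n$, then
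$$Q(\vartheta_j<\tau_n,\ \vartheta_j\le T_1)\le(3/4)^j,\qquad j\ge0. \tag{21}$$
Let $X^*$ be the maximum of $X$ on $[0,\tau_n\wedge T_1]$. By (21), the variables $nX^*$ have uniformly exponential tails.

Next, put $\vartheta_{-1}=0$ and $u_j=T/(4(j+2)^2)$, so that $\sum_{j\ge-1}u_j<T/2$. On $\{\tau_n>T/2\}$ there is a first $j\ge-1$ with $\vartheta_{j+1}-\vartheta_j>u_j$, and this $j$ satisfies $\vartheta_j<T/2<\tau_n$. By a time change to Brownian motion with bounded drift, the conditional probability that $X$ fails to rise by $2L/n$ within time $u_j$ is at most $C/(n\sqrt{u_j})$. Applying (21) with $T_1=T/2$ gives
$$Q(\tau_n>T/2)\le\frac Cn\sum_{j\ge-1}(j+2)(3/4)^j\le\frac Cn. \tag{22}$$

Finally, since $g\le Cx^+$,
$$\Pi_n\le CnX^*+Cn\,\mathbf 1_{\{\tau_n>T_1\}}\sup_{T_1\le t\le T}|X_t-X_{T_1}|.$$
The first term is uniformly integrable. By (22), the second has mean at most $C\sqrt{T-T_1}$, with $C$ independent of $T_1$. As $T_1$ can be taken arbitrarily close to $T$, the lemma follows. ∎

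### B. Proof of Theorem 3

Pass to a subsequence as in Lemma 7. For $z>k$, $W$ is a multiple of $z^{\kappa/\delta}e^{-z/\delta}$, so
$$\frac{W''}W=\frac{(z-\kappa)^2-\kappa\delta}{\delta^2z^2}. \tag{23}$$
Set $k^+=k$ in parts 1 and 3, and $k^+=\kappa+\sqrt{\kappa\delta}$ in part 2. We claim that
$$\tfrac12\eta^2W''+vW>0\qquad(z>k^+). \tag{24}$$
In parts 1 and 2 this follows from (23) and $v\ge0$. In part 3, $k>2\kappa>2\delta_j$ for $j\in J_i$, so (9) and (15) show that $z^2v$ is constant for $z>k$. By (19) and (23), $z^2(\frac12\eta^2W''/W+v)$ is then nonnegative and strictly increasing, which gives (24).

Work in the rescaled variables with the regime frozen. Fix $\varepsilon>0$ and a large $s_1$, and let $\vartheta$ be the time when $Z$ reaches $k^++2\varepsilon$. On $A=\{\vartheta\le s_1\wedge\tau_n\}$, let $\tau$ be the earliest of $\tau_n$, $\vartheta+1$, and the next exit from $(k^++\varepsilon,k^++3\varepsilon)$.

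The martingale property in (3) and locally uniform convergence give
$$\mathbb E\Big[e^{\int_\vartheta^\tau v}\,W(Z_\tau)-W(Z_\vartheta);\ A\Big]\to0.$$
By Itô's formula and (24), this expectation is at least $c\,\mathbb E[\tau-\vartheta;A]$. Hence $\tau=\tau_n$ on $A$, except on an event of vanishing probability.

Since $s_1$ is arbitrary, the rescaled exercise times are tight, and $Z_{\tau_n}\le k^++3\varepsilon$ with probability tending to one. Together with (18), this yields
$$Q(k-\varepsilon\le\Pi_n\le k^++\varepsilon)\to1\qquad\text{for every }\varepsilon>0. \tag{25}$$

In part 1, $k=k^+=2\delta$ for every subsequential limit. In part 3, $H$ is a constant multiple of a function determined by $\kappa$ through (15). Multiplying $W$ by a constant and rescaling time normalizes both that multiple and $\eta$. The uniqueness in Step 1 of Section IV-C then shows that $k$ depends only on $(\kappa,\delta)$. In both parts, (25) and Lemma 9 give convergence of the whole sequence $\Pi_n$ in $L^1(Q)$.

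In part 2, apply (25) and Lemma 9 along subsequences attaining the lower and upper limits of $\mathbb E^Q\Pi_n$. By Proposition 8,
$$2\kappa<\liminf_n\mathbb E^Q\Pi_n\le\limsup_n\mathbb E^Q\Pi_n\le\kappa+\sqrt{\kappa\delta}.$$

Finally, $\mathcal C_n=\sum_{m\le n}\mathbb E^Q\Pi_m/m$, while $p_n\sim\kappa\log n$ by Theorem 2. All statements about $\mathcal C_n/p_n$ follow. ∎

### C. Proof of Proposition 4

For large $n$, the rule exercises before $X$ exceeds $a_n=C(\log n)/n$. Consider $\tilde q(t,2a_n-x)$ with $T'=T$. Stop at the exercise time or when $(2a_n-X_t)/\sqrt{T-t}$ reaches $u_0$, whichever comes first. This happens before $T$.

If we stop by exercising in regime $j$, then (6) gives $\tilde q_j\le\omega_j(a_n)+C\le\kappa_j\log n$. In the other case $\tilde q_j\le0$. So the stopped value of $\tilde q$ is at most the payoff of the rule.

Up to this time, $\tilde q$ is smooth with bounded derivatives, and $\mathcal A\tilde q\ge0$. Use the feedback hedge of [1, Section II-B], with $\tilde q$ in place of the price, and denote the trading gains by $\mathcal G_t$. By Itô's formula, $-F_{\xi_t}(t)\exp(-\mathcal G_t-\tilde q)$ is a submartingale. Continuing with the Merton strategy afterwards shows that the price of the rule is at least
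$$\tilde q_i(0,2a_n)=\kappa_i\log n-O(\log\log n).$$
It is at most $p_n\le\kappa_i\log n+C$.

The payoff never exceeds $\max_j\kappa_j\log n$. With $Q$-probability tending to one, exercise precedes the first regime switch, and the payoff is then exactly $\kappa_i\log n$. Thus the cost is $(1+o(1))\kappa_i\log n=(1+o(1))p_n$. ∎
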